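\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\odds}{odds}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{Yule's coefficient bounds the odds that the sign is wrong}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article gives sharp bounds on the odds that adjustment for an unmeasured confounder reverses the sign of a risk difference. The confounder may have any number of levels and may interact with the exposure. The bounds hold simultaneously for all log-concave priors on the risks. For symmetric priors, the odds of a reversal are at most Yule's coefficient $(\sqrt{OR}-1)/(\sqrt{OR}+1)$ of the confounder--exposure odds ratio, multiplied by the odds of a Cornfield-type condition on the outcome. For the uniform prior on tables of any size the second factor can be dropped. Without symmetry the sharp multiplier is $1-1/OR$. This covers posterior distributions, and it bounds the odds of a falsely positive sign even when exposure is assigned with knowledge of the risks. The same inequalities control the errors of the odds ratio condition of Knaeble and Chan, which had been assessed by simulation. Their Zika virus example is reanalyzed.
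\end{abstract}

\section{Introduction}
An association between an exposure $X$ and an outcome $Y$ is reversed by a covariate $W$ when the crude risk difference and the risk difference adjusted for $W$ have opposite signs. Simpson's paradox is the extreme case, in which every stratum disagrees with the aggregate. If $W$ is unmeasured and suffices to control confounding, then a reversal means that a study reports the wrong direction for the average causal effect. Here $X$ and $Y$ are dichotomous. The covariate $W$ has any finite number of levels, so it may record many confounders at once.

One approach to reversals is through necessary conditions. \citet{Cornfield59} argued that a confounder can explain an association only if it is strongly related to both exposure and outcome. \citet{Ding14,Ding16} extended the argument to general confounders, and their work underlies the E-value \citep{VanderWeele17}. \citet{Lee11} and \citet{Leppala26} give versions with odds ratios. When a necessary condition is certainly false there is no reversal. When it has even odds of being true, logic alone says only that the odds of a reversal are at most even.

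A second approach computes a probability under a chosen distribution. \citet{Hadjicostas98} and \citet{Pavlides09} do so for Simpson's paradox, and Bayesian bias analysis does so for parametric models of confounding \citep{Greenland05,McCandless07,Costa26}. \citet{Knaeble18} combined the two approaches. They proposed an Odds Ratio Condition built from the coefficient of colligation of \citet{Yule12}, and found by simulation that about $2\%$ of the tables failing their condition are reversed nonetheless. That figure belongs to a dichotomous $W$ and a uniform distribution on tables. It leaves open what the odds are for other confounders and other distributions.

This article determines the worst case over all numbers of levels and all log-concave distributions. Yule's coefficient turns out to multiply odds. For symmetric distributions,
\[
\odds(\text{reversal})\le\frac{\sqrt{OR_{WX}}-1}{\sqrt{OR_{WX}}+1}\times\odds(\text{exposed and unexposed risks overlap}),
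\]
and no smaller multiplier is valid. Section 2 contains the definitions, and Section 3 states the bounds. Section 4 applies them to an example. Section 5 discusses related inequalities and limitations. The proofs are in the appendix.

\section{Methods}
Write $\pi_w=P(W=w)>0$, $e_w=P(X=1|W=w)\in(0,1)$, and $p_x(w)=P(W=w|X=x)$. The confounder--exposure odds ratio and Yule's coefficient are
\[
\Gamma=OR_{WX}=\max_{w,w'}\frac{e_w(1-e_{w'})}{e_{w'}(1-e_w)},\qquad C(\Gamma)=\frac{\sqrt\Gamma-1}{\sqrt\Gamma+1}.
\]
We assume $\Gamma>1$, since otherwise there is no confounding. The odds ratio $OR_{WY}$ is defined in the same way from $P(Y=1|W=w)$, with $C(\infty)=1$.

Let $m$ be the vector of risks $m_{xw}=P(Y=1|X=x,W=w)$, and let $\tau_w=m_{1w}-m_{0w}$. The crude and adjusted risk differences are
\[
RD_{XY}=\sum_w\{p_1(w)m_{1w}-p_0(w)m_{0w}\},\qquad ARD=\sum_w\pi_w\tau_w .
\]
A Reversal occurs when $RD_{XY}\cdot ARD<0$. The Odds Ratio Condition is $C(OR_{WX})C(OR_{WY})\ge|r(X,Y)|$, where $r$ is the Pearson correlation. This is the condition of \citet{Knaeble18}, extended to any number of levels and with equality allowed. A Missed Reversal is a Reversal for which the Odds Ratio Condition fails.

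We use three conditions on the risks. The Overlap Condition holds when some exposed risk $m_{1w}$ is strictly above some unexposed risk $m_{0w'}$ and some exposed risk is strictly below some unexposed risk. Without additive interaction it says that $W$ changes the risk by more than $X$ does. The Benchmark Condition is
\[
RD_{WY}>\kappa|RD_{XY}|,\qquad\text{where } RD_{WY}=\max_{x,w,w'}|m_{xw}-m_{xw'}|
\]
and the analyst chooses $\kappa\in(0,1/C(\Gamma))$. With $\kappa=1$ it is Cornfield's requirement on the outcome, expressed with risk differences. Weak Simpson's Paradox holds when the effects $\tau_w$ take both signs.

Uncertainty is described by a law for $m$, conditional on the joint distribution of $X$ and $W$. We write $\Pr$ for probability under this law, and $\odds=\Pr/(1-\Pr)$. A law is \emph{log-concave} if it has a log-concave density on some affine subspace, with point masses included. Examples are uniform laws on convex sets, normal laws with any covariance truncated to convex sets, and products of beta laws with parameters at least one. A log-concave prior gives a log-concave posterior after a random sample of $(X,Y)$, because the likelihood is log-concave in $m$.

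A law is \emph{symmetric} if, for some number $c$, it is unchanged when every $m_{xw}$ is replaced by $2c-m_{xw}$. With $c=1/2$ this says that the two labels of $Y$ are treated alike. A law is \emph{neutral} if it is a mixture of log-concave laws, each of which is unchanged when that replacement, with a common $c$, is made in any single coordinate. Independent risks that are symmetric and unimodal about a common center have a neutral law. Under the uniform distribution on $2\times2\times k$ tables the risks are independent and uniform given the distribution of $X$ and $W$, so their law is log-concave, symmetric, and neutral.

\section{Results}
Each row of Table \ref{T1} lists an error $E$, a condition $D$ that is necessary for it, and a number $G$. For each row, each number of levels, and each log-concave law,
\begin{align}
\odds(E)&\le C(G)\odds(D)&&\text{if the law is symmetric,}\label{sym}\\
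\odds(E)&\le(1-1/G)\odds(D)&&\text{in general,}\label{gen}\\
\Pr(E)&\le\Pr(D)^{G/(G-1)}&&\text{if the observed table is fixed.}\label{fix}
\end{align}
In (\ref{fix}) the law is concentrated on risks that produce one given $(X,Y)$ table, and for the third row also one given $(W,Y)$ table. All nine bounds are sharp for every $\Gamma$ and every value of $\Pr(D)$ in $(0,1)$ (Theorem \ref{th1}). Table \ref{T2} gives numerical values.

\begin{table}[ht]
\centering
\caption{Errors, necessary conditions, and the associated values of $G$.}
\label{T1}
\begin{tabular}{clll}
\hline
Row&Error $E$&Condition $D$&$G$\\
\hline
1&Reversal&Overlap Condition&$\Gamma$\\
2&Reversal&Benchmark Condition&$\{1+\kappa C(\Gamma)\}/\{1-\kappa C(\Gamma)\}$\\
3&Missed Reversal&Weak Simpson's Paradox&$\Gamma$\\
\hline
\end{tabular}
\end{table}

\begin{table}[ht]
\centering
\caption{The supremum of $\Pr(E)$ when $\Pr(D)=1/2$. Necessity of $D$ alone gives $.5$ in every cell.}
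\label{T2}
\begin{tabular}{c|ccc|ccc}
\hline
&\multicolumn{3}{c|}{Rows 1 and 3}&\multicolumn{3}{c}{Row 2 with $\kappa=1$}\\
$OR_{WX}$&Symmetric&General&Fixed&Symmetric&General&Fixed\\
\hline
1.5&.092&.250&.125&.048&.155&.023\\
2&.146&.333&.250&.080&.227&.094\\
3&.211&.400&.354&.120&.297&.194\\
5&.276&.444&.420&.166&.356&.285\\
\hline
\end{tabular}
\end{table}

For neutral laws no condition on the outcome is needed. Theorem \ref{th2} gives
\begin{equation}\label{neu}
\odds(\text{Reversal})\le C(OR_{WX}),
\end{equation}
which is sharp over that class. Thus among uniformly distributed $2\times2\times k$ tables with $OR_{WX}\le4$, the odds that the sign is right are at least three to one, whatever the value of $k$. This holds even though the probability of the Overlap Condition, $1-2/\binom{2k}{k}$, tends to one.

Exposure may also be assigned with knowledge of the risks. Suppose that only the distribution of $W$ is fixed, that $m$ is drawn from a log-concave law, and that the probabilities $e_w$ are then chosen as arbitrary measurable functions of $m$ subject to $OR_{WX}\le\Gamma$. Theorem \ref{th3} gives the sharp bound
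\begin{equation}\label{adv}
\odds(RD_{XY}>0>ARD)\le(1-1/\Gamma)\odds(\text{Overlap Condition}).
\end{equation}
The worst case for a falsely positive sign is therefore the same as when the exposure probabilities are fixed in advance.

\section{Application}
\citet{Knaeble18} analyze a table with $91$ birth defects among $1{,}875$ pregnancies with evidence of Zika virus infection, and $501$ among $17{,}034$ pregnancies without such evidence. Their control counts are illustrative, and we treat the table as a population. The crude risk difference is $0.0191$. They take $W$ to indicate folic acid deficiency and assume with certainty that $OR_{WY}\le1.4$.

An investigator may doubt such a limit, and may want $W$ to include many aspects of diet and health. At the risk of the unexposed, an odds ratio of $1.4$ corresponds to a risk difference of about $0.011$, which suggests the Benchmark Condition with $\kappa=0.6$. Suppose that, for each distribution of $X$ and $W$ under consideration, the investigator's law for the risks given the table is log-concave and gives this condition probability at most $q$. Then (\ref{fix}) yields
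\[
\Pr(\text{Reversal})\le q^{\,1/2+1/\{1.2\,C(\Gamma)\}}
\]
whenever $OR_{WX}\le\Gamma$. Table \ref{T3} shows the results. If $OR_{WX}\le2$, then a limit on the outcome association that is as likely to be wrong as right still leaves at most a $2.5\%$ chance of a Reversal. The number of levels, their prevalences, and the form of any interaction are left unspecified.

\begin{table}[ht]
\centering
\caption{Upper bounds on $\Pr(\text{Reversal})$ for the Zika table, rounded upward.}
\label{T3}
\begin{tabular}{lccc}
\hline
&$OR_{WX}\le2$&$OR_{WX}\le3$&$OR_{WX}\le5$\\
\hline
$q=.5$&.025&.082&.156\\
$q=.25$&.0006&.0068&.025\\
$q=.1$&.00001&.0003&.0021\\
\hline
\end{tabular}
\end{table}

\section{Discussion}
Bounding a probability over a class of priors is the method of robust Bayesian analysis \citep{Berger94}. The main new ingredient here is Proposition \ref{psym}. It says that $\odds(|V|<t|U|)/t$ is nondecreasing in $t$ for every log-concave pair $(U,V)$ that is symmetric about the origin. The closest result known to us is that of \citet{Krishnapur16}, who bound the probability that one linear form in an isotropic log-concave vector exceeds another in magnitude by a constant multiple of the ratio of their lengths. Proposition \ref{psym} requires no covariances and is exact. Related bounds for a single unimodal observation appear in \citet{Blachman87}.

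The bounds without symmetry rest on known ideas from convex geometry. Lemma \ref{cone}, which gives (\ref{gen}) and (\ref{adv}), adapts the cross-ratio isoperimetric inequality of \citet{Lovasz07}, and its proof by localization, to a pair of opposite cones. The inequality behind (\ref{fix}) is a one-dimensional form of a tail bound of \citet{Lovasz93}. We are not aware of an earlier use of either for confounding.

Some assumption on the shape of the law is necessary. A law on two points, one with a Reversal and one where $D$ fails, has $\Pr(\text{Reversal})=\Pr(D)$. Beliefs with several distinct scenarios should therefore be analyzed one log-concave component at a time, and the resulting probabilities averaged. A neutral law, given its center $c$, has no tendency for $W$ to move the exposed and unexposed risks in the same direction. When such a tendency is expected, (\ref{sym})--(\ref{fix}) should be used in place of (\ref{neu}). Sharpness refers to a class of laws, and a particular law may give much smaller odds. We have not determined the sharp form of (\ref{adv}) for symmetric laws.

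The proofs use less than has been assumed. For the third row of Table \ref{T1} only the effects $\tau_w$ need a log-concave law, so the baseline risks may be arbitrary. Elsewhere $m_{xw}$ may be the conditional mean of any outcome. In all cases $ARD$ is a causal effect only if $W$ suffices to control confounding.

In conclusion, an analyst who cannot rule out a necessary condition for a reversal can still assign odds to it. Under log-concavity, one odds ratio converts those odds into a sharp bound on the odds that the sign is wrong.

\section*{Appendix: Proofs}
Affine images of log-concave laws are log-concave, and a log-concave law on the line has a log-concave distribution function \citep{Borell75}. We also use two published theorems.

\emph{Ball's theorem} \citep{Ball88}. If $f$ is an even log-concave probability density on $\mathbb R^2$, then $z\mapsto\{2\int_0^\infty sf(sz)\,ds\}^{-1/2}$ is a norm.

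\emph{Localization} \citep[Section 2]{Kannan95}. An exponential needle is a measure $\exp(2\gamma t)\,dt$, with $\gamma\in\mathbb R$, on a line segment parametrized affinely by $t$. Let $f_1,\dots,f_4$ be nonnegative continuous functions on $\mathbb R^n$. If $\int f_1\,d\mu\int f_2\,d\mu\le\int f_3\,d\mu\int f_4\,d\mu$ for every exponential needle $\mu$, then the same inequality holds for every $\mu$ with a compactly supported log-concave density.

The first lemma is classical \citep{Hopf63}.

\begin{lemma}\label{tv}
If $p$ and $q$ are positive probability vectors with $\max(p/q)\le\Gamma\min(p/q)$, then $|\sum(p-q)f|\le C(\Gamma)(\max f-\min f)$ for every $f$.
\end{lemma}
\begin{proof}
The case $\Gamma=1$ is trivial. Otherwise let $l=\min(p/q)$. The ratio $p/q$ lies in $[l,\Gamma l]$ and has mean one under $q$. By convexity of the positive part,
\[
\sum(p-q)_+\le\frac{(\Gamma l-1)(1-l)}{(\Gamma-1)l}=\frac{\Gamma+1-\Gamma l-1/l}{\Gamma-1}\le\frac{(\sqrt\Gamma-1)^2}{\Gamma-1}=C(\Gamma).
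\]
Since $p-q$ sums to zero, the claim follows.
\end{proof}

\begin{proposition}\label{red}
For each row of Table \ref{T1} there are linear functions $S$ and $T$ of $m$, vanishing on constant vectors, such that
\[
E\implies(S+T)(GS+T)<0,\qquad ST<0\implies D.
\]
Under the hypothesis of (\ref{fix}), $GS+T$ is constant.
\end{proposition}
\begin{proof}
Let $A=ARD$. For each row we find a linear function $B$, vanishing on constant vectors, and a number $\lambda>0$ with two properties. First, $E$ implies $AB<0$. Second, if $D$ fails then $B$ lies between $\lambda A$ and $G\lambda A$. We then take
\[
S=B-\lambda A,\qquad T=G\lambda A-B,
\]
so that $S+T=(G-1)\lambda A$ and $GS+T=(G-1)B$. Write $e=P(X=1)$.

\emph{Row 1.} Take $B=RD_{XY}$. Put $a_{1w}=e_w/e$ and $a_{0w}=(1-e_w)/(1-e)$, and let $\lambda$ be the smallest of these weights. Since $e_{\min}\le e\le e_{\max}$, the ratio of any two weights is at most $(e_{\max}/e_{\min})(1-e_{\min})/(1-e_{\max})=\Gamma$. For any number $c$ put $\xi_{1w}=m_{1w}-c$ and $\xi_{0w}=c-m_{0w}$. Then $A=\sum_{x,w}\pi_w\xi_{xw}$ and $B=\sum_{x,w}\pi_wa_{xw}\xi_{xw}$. Hence
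\begin{equation}\label{pos}
S=\sum_{x,w}\pi_w(a_{xw}-\lambda)\xi_{xw},\qquad T=\sum_{x,w}\pi_w(\Gamma\lambda-a_{xw})\xi_{xw},
\end{equation}
and all coefficients are nonnegative. If the Overlap Condition fails, then $c$ can be chosen so that the $\xi_{xw}$ are all nonnegative or all nonpositive. Thus $ST\ge0$.

\emph{Row 2.} Again take $B=RD_{XY}$. From $\pi=ep_1+(1-e)p_0$ we have
\[
B-A=\sum_w\{p_1(w)-p_0(w)\}\{(1-e)m_{1w}+em_{0w}\}.
\]
The ratio $p_1(w)/p_0(w)$ is proportional to $e_w/(1-e_w)$, so Lemma \ref{tv} gives $|B-A|\le C(\Gamma)RD_{WY}$. If the Benchmark Condition fails, then $|B-A|\le\kappa C(\Gamma)|B|$. This is the second property with $\lambda=1/\{1+\kappa C(\Gamma)\}$.

\emph{Row 3.} Take $B=\sum_w\pi_we_w(1-e_w)\tau_w$ and $\lambda=\min_we_w(1-e_w)$. Each $e_w(1-e_w)$ lies in $[\lambda,\Gamma\lambda]$, which gives the second property. For the first we follow the least-squares argument of \citet{Knaeble18}. With $g_w=P(Y=1|W=w)$,
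\begin{equation}\label{cov}
\Cov(X,Y)=B+\Cov(e_W,g_W).
\end{equation}
Applying Lemma \ref{tv} to $p_1$ and $p_0$, and then to two Bernoulli laws, gives
\[
\frac{\Var(e_W)}{\Var(X)}=\sum_w\{p_1(w)-p_0(w)\}e_w\le C(\Gamma)(e_{\max}-e_{\min})\le C(\Gamma)^2.
\]
Likewise $\Var(g_W)\le C(OR_{WY})^2\Var(Y)$. If the Odds Ratio Condition fails, then the Cauchy--Schwarz inequality gives $|\Cov(e_W,g_W)|<|\Cov(X,Y)|$, so $B$ has the sign of $RD_{XY}$. A Missed Reversal therefore implies $AB<0$.

In the first two rows $B$ is determined by the $(X,Y)$ table. In the third, by (\ref{cov}), it is determined by the three bivariate tables.
\end{proof}

\begin{proposition}\label{psym}
Let $(U,V)$ be log-concave with the same law as $(-U,-V)$. Then $\odds(|V|<t|U|)/t$ is nondecreasing in $t>0$. Consequently, if $(S,T)$ is log-concave with the same law as $(-S,-T)$ and $G>1$, then
\[
\odds\{(S+T)(GS+T)<0\}\le C(G)\odds(ST<0).
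\]
\end{proposition}
\begin{proof}
Let $F(t)=\Pr(|V|<t|U|)$. If the law lies on a line, then that line can be taken through the origin, $F$ takes only the values $0$ and $1$, and the first claim is immediate. Otherwise the law has an even log-concave density. Let $\mathcal K$ be the unit ball of the norm in Ball's theorem, and let $\rho(\theta)$ be its radius in direction $\theta$. By polar coordinates, the probability of a cone with vertex at the origin equals the area of its intersection with $\mathcal K$. Thus
\[
F(t)=\int_{-\arctan t}^{\arctan t}\rho(\theta)^2\,d\theta ,
\]
so $F$ is continuously differentiable and $0<F<1$. The first claim is equivalent to $tF'(t)\ge F(t)\{1-F(t)\}$. Replacing $V$ by $V/t$, it is enough to prove this at $t=1$.

The lines $V=\pm U$ cut $\mathcal K$ into four pieces. Two adjacent pieces have areas $a=F(1)/2$ and $b=\{1-F(1)\}/2$. Put $\rho_\pm=\rho(\pm\pi/4)$. By convexity each piece contains a right triangle with legs $\rho_+$ and $\rho_-$ and area $\Delta=\rho_+\rho_-/2$. We claim that
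\begin{equation}\label{tri}
(a-\Delta)(b-\Delta)\le\Delta^2 .
\end{equation}

Inequality (\ref{tri}) is unaffected by invertible linear maps. Choose coordinates $(x,y)$ in which the boundary points of $\mathcal K$ in directions $\pm\pi/4$ are $(1,0)$ and $(0,1)$, so that $\Delta=1/2$. Supporting lines at these points, together with symmetry, give numbers $\alpha$ and $\beta$ with
\[
\mathcal K\subset\{|x+\alpha y|\le1,\ |\beta x+y|\le1\}.
\]
Both points belong to $\mathcal K$, so $|\alpha|\le1$ and $|\beta|\le1$. If $\alpha\beta=1$, then one of the two pieces equals its triangle, and (\ref{tri}) holds. Otherwise the piece in the first quadrant lies in the quadrilateral with vertices
\[
(0,0),\quad(1,0),\quad\Big(\frac{1-\alpha}{1-\alpha\beta},\frac{1-\beta}{1-\alpha\beta}\Big),\quad(0,1),
\]
whose area is $\Delta+\Delta(1-\alpha)(1-\beta)/(1-\alpha\beta)$. For an adjacent quadrant the signs of $\alpha$ and $\beta$ are reversed. Therefore
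\[
\frac{(a-\Delta)(b-\Delta)}{\Delta^2}\le\frac{(1-\alpha^2)(1-\beta^2)}{(1-\alpha\beta)^2}=1-\frac{(\alpha-\beta)^2}{(1-\alpha\beta)^2}\le1,
\]
which proves (\ref{tri}).

Return to the original coordinates. Inequality (\ref{tri}) says $ab\le\Delta(a+b)$, and $a+b=1/2$. Hence
\[
F'(1)=\frac{\rho_+^2+\rho_-^2}{2}\ge2\Delta\ge4ab=F(1)\{1-F(1)\}.
\]
This proves the first claim.

For the second, put $U=\sqrt G\,S-T$ and $V=\sqrt G\,S+T$. Then $ST<0$ exactly when $|V|<|U|$. Also $(S+T)(GS+T)<0$ exactly when $-T/S\in(1,G)$, which is the event $|V|<C(G)|U|$. Compare $t=C(G)$ with $t=1$.
\end{proof}

\begin{lemma}\label{cone}
Let $K\subset\mathbb R^n$ be a closed convex cone, let $H=K\cup(-K)$, and let $G>1$. Let $N$ be an open set that is disjoint from $H$ and closed under multiplication by positive numbers. Suppose that, whenever $u$ and $v$ both lie in $K$ or both lie in $-K$,
\[
0<s<s',\quad v-su\in N,\quad v-s'u\in N\quad\implies\quad s'\le Gs.
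\]
Then every log-concave vector $Z$ satisfies $\odds(Z\in N)\le(1-1/G)\odds(Z\notin H)$.
\end{lemma}
\begin{proof}
Let $M$ be the complement of $H\cup N$. We show that
\begin{equation}\label{iso}
\mu(H)\mu(N)\le(G-1)\mu(M)\mu(\mathbb R^n)
\end{equation}
when $\mu$ is the law of $Z$. For a probability measure, (\ref{iso}) rearranges to $G\mu(H)\mu(N)\le(G-1)\{1-\mu(H)\}\{1-\mu(N)\}$, which is the claim.

First let $\mu$ be an exponential needle on a segment $z(t)$. Suppose that the segment meets $K$, or $-K$, in an interval $I=[t_0,t_1]$ of positive length, and that it has points of $N$ to the right of $I$. Let $t_2$ and $t_3$ be the infimum and supremum of those points. For $t>t_1$ the point $z(t)$ is a positive multiple of $z(t_1)-s(t)z(t_0)$, where $s(t)=(t-t_1)/(t-t_0)$. The hypothesis gives $s(t_3)\le Gs(t_2)$. With $l_i=t_i-t_{i-1}$ and $l=l_1+l_2+l_3$, this reads
\[
l_1l_3\le(G-1)l_2l.
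\]
An interval of length $h$ and midpoint $c$ has measure $h\exp(2\gamma c)\psi(h)$, where $\psi(h)=\sinh(\gamma h)/(\gamma h)$, read as $1$ if $\gamma h=0$. On $[0,\infty)$ the function $\log\psi$ is convex and nondecreasing, and it vanishes at zero. Hence $\psi(l_1)\psi(l_3)\le\psi(l)\le\psi(l_2)\psi(l)$. The midpoints of $[t_0,t_1]$ and $[t_2,t_3]$ have the same sum as those of $[t_1,t_2]$ and $[t_0,t_3]$. Therefore
\begin{equation}\label{side}
\mu(I)\,\mu(N\cap\{t>t_1\})\le(G-1)\,\mu((t_1,t_2))\,\mu(\mathbb R^n).
\end{equation}
The corresponding inequality holds to the left of $I$. We call $(t_1,t_2)$ a gap.

If neither cone meets the segment in positive length, then $\mu(H)=0$. If exactly one does, add (\ref{side}) over the sides of that interval that contain points of $N$. If both do, choose distinct points $z_+\in K$ and $z_-\in-K$ on the segment. Since $z_+-z_-\in K$, the two intervals extend to opposite ends of the segment. Any points of $N$ lie between them, and we add (\ref{side}) over the two intervals. In both cases the gaps are disjoint and lie in $M$ up to a null set. So (\ref{iso}) holds for needles.

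Now work within the affine subspace on which $Z$ has a density, taking distances and complements there. For $j\ge1$ let
\[
f_1=\min\{1,j\operatorname{dist}(\cdot,H^c)\},\qquad f_2=\min\{1,j\operatorname{dist}(\cdot,N^c)\},
\]
and let $f_3=(G-1)(1-f_1-f_2)$ and $f_4=1$. These functions are continuous, and they satisfy $0\le f_1\le1_H$, $0\le f_2\le1_N$, and $f_3\ge(G-1)1_M$. By (\ref{iso}) for needles, localization applies to the law of $Z$ restricted to any ball. Let the radius of the ball tend to infinity, and then let $j\to\infty$. Since $N$ is open and boundaries of convex sets are null, dominated convergence gives (\ref{iso}).
\end{proof}

\begin{proposition}\label{pgen}
Let $(S,T)$ be log-concave and $G>1$. Then
\[
\odds\{(S+T)(GS+T)<0\}\le(1-1/G)\odds(ST<0).
\]
If $GS+T$ is constant, then $\Pr\{(S+T)(GS+T)<0\}\le\Pr(ST<0)^{G/(G-1)}$.
\end{proposition}
\begin{proof}
Regard $A=S+T$ and $B=GS+T$ as linear functions on $\mathbb R^2$. Let $K$ be the nonnegative quadrant and $N=\{AB<0\}$. On $K$ we have $0\le A\le B\le GA$. Suppose $u,v\in K$, $s>0$, and $v-su\in N$. Then $u$ and $v$ are nonzero, and $s$ lies between the positive numbers $A(v)/A(u)$ and $B(v)/B(u)$. These differ by a factor of at most $G$. Since $N=-N$, the same holds for $-K$. Lemma \ref{cone} gives the first claim.

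For the second, the case $B=0$ is trivial, and otherwise we may rescale so that $B=1$. Then $ST\ge0$ exactly when $1/G\le A\le1$. We may assume that $A$ is not constant and that its distribution function $F$ has $F(0)>0$. Log-concavity gives $F(1/G)\ge F(0)^{1-1/G}F(1)^{1/G}$. Hence
\[
F(0)^{1-1/G}\le\frac{F(1/G)}{F(1)}\le F(1/G)+1-F(1)=\Pr(ST<0).\qedhere
\]
\end{proof}

\begin{proposition}\label{sharp}
Fix a row of Table \ref{T1}, a value of $\Gamma$, an admissible $\kappa$ for the second row, and $\Omega\in(0,\infty)$. Each of (\ref{sym})--(\ref{fix}) is attained or approached by laws of the corresponding class with $W$ dichotomous and $\odds(D)=\Omega$.
\end{proposition}
\begin{proof}
We first give extremal laws for $(S,T)$ with an arbitrary $G>1$.

For Proposition \ref{psym}, let $(U,V)$ be uniform on the rhombus $|U|+\Omega|V|\le1$. Then $\odds(|V|<t|U|)=t\Omega$, so equality holds.

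For the first part of Proposition \ref{pgen}, let $t$ be uniform on $[0,1]$, and put $S=t$ and $T=G(1-t)/\Omega-Gt$. Then $GS+T>0$ almost surely, $\odds(T<0)=\Omega$, and $\odds(S+T<0)=(1-1/G)\Omega$.

For the second part, let $GS+T=1$ and let $1-(S+T)$ be exponential with rate $\eta$. The two probabilities are $\exp(-\eta)$ and $\exp\{-\eta(1-1/G)\}$, so equality holds. Truncating the exponential far in its tail, and adjusting $\eta$ to give odds $\Omega$, yields bounded laws that approach equality.

These laws may be scaled down as far as we like, which keeps the risks below in $[0,1]$. Let $W\in\{0,1\}$. It remains to give, for each row, a family of risks in which $E$ is the event $(S+T)(G'S+T)<0$ and $D$ is the event $ST<0$, with $G'$ equal or arbitrarily close to $G$.

\emph{Row 1.} Put $m_{10}=m_{00}=1/2$, $m_{11}=1/2+S$, and $m_{01}=1/2-T$. The Overlap Condition is $ST<0$. We have $ARD=\pi_1(S+T)$ and $RD_{XY}=p_0(1)(G'S+T)$, where $G'=p_1(1)/p_0(1)$. With the odds ratio held at $\Gamma$, $G'\to\Gamma$ as $p_0(1)\to0$.

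\emph{Row 2.} Put $p_1(1)=1-p_0(1)=\sqrt\Gamma/(1+\sqrt\Gamma)$ and $m_{xw}=1/2+\theta x+\delta w$. Then $ARD=\theta$, $RD_{XY}=\theta+C(\Gamma)\delta$, and $RD_{WY}=|\delta|$. The pair $(S,T)$ of Proposition \ref{red} is an invertible linear function of $(\theta,\delta)$, and both implications there are equivalences. Here $G'=G$.

\emph{Row 3.} Put $\pi_0=\pi_1=1/2$, $\tau_1=S$, $\tau_0=T$, and $m_{xw}=1/2+(x-e_w)\tau_w$. Weak Simpson's Paradox is $ST<0$. Since $OR_{WY}=1$, every Reversal is missed. By (\ref{cov}), $RD_{XY}$ is a positive multiple of $G'S+T$, where $G'=e_1(1-e_1)/\{e_0(1-e_0)\}$. With $e_1>e_0$ and the odds ratio held at $\Gamma$, $G'\to\Gamma$ as $e_0\to0$.
\end{proof}

The functions $S$ and $T$ of Proposition \ref{red} vanish on constant vectors, so a symmetric law for $m$ makes $(S,T)$ symmetric about the origin. Propositions \ref{red}--\ref{sharp} therefore establish the main theorem.

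\begin{theorem}[the odds of a reversal]\label{th1}
Let $W$ have any finite number of levels, let the risks have a log-concave law, and let $(E,D,G)$ be a row of Table \ref{T1}. Then $\odds(E)\le(1-1/G)\odds(D)$. If the law is symmetric, then
\[
\odds(E)\le\frac{\sqrt G-1}{\sqrt G+1}\odds(D).
\]
If the observed table is fixed as in (\ref{fix}), then $\Pr(E)\le\Pr(D)^{G/(G-1)}$. None of these bounds can be lowered for any $\Gamma>1$ and any value of $\Pr(D)$ in $(0,1)$.
\end{theorem}

\begin{theorem}[neutral laws]\label{th2}
Every neutral law satisfies (\ref{neu}). This includes all laws with independent risks that are symmetric and unimodal about a common center, and the bound is sharp among those laws.
\end{theorem}
\begin{proof}
A bound on a probability passes to mixtures, so consider one log-concave component with center $c$. Define $\xi_{xw}$, $S$, and $T$ as in (\ref{pos}). Given the absolute values $|\xi_{xw}|$, the nonzero $\xi_{xw}$ have independent fair signs. Both $\sign S$ and $\sign T$ are odd, nondecreasing functions of those signs. Nondecreasing functions of independent signs have nonnegative covariance \citep{Harris60}, so $\Pr(ST<0)\le\Pr(ST>0)$. Thus $\odds(ST<0)\le1$, and Propositions \ref{red} and \ref{psym} give (\ref{neu}).

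By Khinchin's theorem a symmetric unimodal law is a mixture of uniform laws with the same center \citep[Chapter 1]{Dharmadhikari88}. Independent risks of this kind therefore have a neutral law. For sharpness, use the rhombus of Proposition \ref{sharp} with $\Omega=1$ in the family for the first row. There $S$ and $T$ are independent and uniform, and the other two risks equal $1/2$.
\end{proof}

\begin{theorem}[exposure assigned with knowledge of the risks]\label{th3}
Fix $\pi$ and $\Gamma>1$. Let $m$ have a log-concave law, and let the $e_w$ be measurable functions of $m$ with $OR_{WX}\le\Gamma$. Then (\ref{adv}) holds, and it is sharp.
\end{theorem}
\begin{proof}
Let $K=\{m:\min_wm_{1w}\ge\max_wm_{0w}\}$, allowing the coordinates of $m$ to be any real numbers. The Overlap Condition is $m\notin K\cup(-K)$. The linear function $A=ARD$ does not depend on the $e_w$. Each fixed admissible choice of the $e_w$ defines a linear function $B=RD_{XY}$, and by (\ref{pos}) there is a $\lambda>0$ with $0\le\lambda A\le B\le\Gamma\lambda A$ on $K$. Let $N$ be the union of the sets $\{B>0>A\}$ over all such choices. It is open, disjoint from $K\cup(-K)$, and closed under positive multiples. The event in (\ref{adv}) implies $m\in N$.

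Suppose $u,v\in K$, $s>0$, and $v-su\in N$. Then $A(v)<sA(u)$. For some admissible choice we also have
\[
s\lambda A(u)\le sB(u)<B(v)\le\Gamma\lambda A(v).
\]
Hence $A(v)<sA(u)<\Gamma A(v)$, and these limits do not involve the choice. If instead $u,v\in-K$, the same argument gives $|A(v)|/\Gamma<s|A(u)|<|A(v)|$. In both cases any two such values of $s$ differ by a factor of less than $\Gamma$. Lemma \ref{cone} with $G=\Gamma$ gives (\ref{adv}).

The laws of Proposition \ref{sharp} that approach (\ref{gen}) for the first row have $RD_{XY}>0$ almost surely, so they also approach (\ref{adv}).
\end{proof}

\end{document}
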